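# A Barvinok–Pataki Bound for Tensors and the Landscape of Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix seen through $N$ linear measurements can be replaced by one of rank $O(\sqrt N)$. This fact underlies many landscape guarantees for factorized models. For tensors of order $k\ge3$, the general guarantees we know of require about $N$ rank-one terms. We show that the correct order is $N^{1-1/k}$. Every sum of rank-one tensors can be moved, along $k$ line segments that keep all measurements fixed, to a sum of fewer than $2N^{1-1/k}$ terms. Consequently, width $4N^{1-1/k}$ makes every sublevel set of every convex loss connected, with no assumption on the measurements. This is optimal up to a factor depending only on $k$. For networks whose units are products of $k$ linear forms in $\mathbb R^n$, we prove more on almost every set of inputs: at width $O_k(1+N/n)$ there are no spurious valleys and no spurious local minima, whatever the labels. Finally, both results depend on the factors being untied. For every $k\ge3$, the activation $z^k$ has spurious valleys at width $(N-1)/k$ on an open set of datasets.

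## 1 Introduction

Many learning problems fit a sum of rank-one tensors,

$$
T=\sum_{l=1}^r u_{l,1}\otimes\cdots\otimes u_{l,k},
$$

using a convex loss of $N$ linear measurements of $T$. Examples include tensor completion, tensor regression, bilinear layers with several outputs, and networks of product units (Shin and Ghosh, 1991). The objective is nonconvex in the factors, and a standard remedy is to increase the width $r$.

For matrices, the Barvinok–Pataki bound identifies $\sqrt N$ as the relevant width (Barvinok, 1995; Pataki, 1998). Its proof uses the faces of the semidefinite cone and does not extend to $k\ge3$. Venturi et al. (2019) proved that width $N$ removes spurious valleys from shallow networks and improved this for quadratic activations. They left the extension of that improvement to higher-order tensors as future work. We study the following question.

> *How many rank-one terms does a tensor model need before its loss has no spurious valleys, and can this number be sublinear in the sample size?*

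**Contributions.** We start from an idea that Nguyen-Chi et al. (2026) developed for low-rank adaptation. When the other blocks are frozen, the loss sees a block through a linear map of finite rank. The blocks can therefore be replaced one stage at a time by simpler ones with the same image. We apply this to the modes of a tensor. The new ingredient is a common subspace: in each mode, all but $N/c$ terms can be moved into a single subspace of dimension $c$.

**Table 1.** Widths that guarantee a favorable landscape with $N$ observations.

| | This work | Venturi et al. (2019) | Du and Lee (2018) |
|---|---|---|---|
| Units | products of $k$ factors | any continuous activation | quadratic |
| Arbitrary data | $4N^{1-1/k}$ | $N$ | $\sqrt{2N}$ |
| Generic inputs in $\mathbb R^n$ | $O_k(1+N/n)$ | $N$ | $\sqrt{2N}$ |
| Perturbed objective | no | no | yes |
| Excludes | valleys; also local minima for generic inputs | valleys | local minima |

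Our results are as follows.

- **Rank reduction for tensors.** Every parameter is joined to one with fewer than $2N^{1-1/k}$ nonzero terms by a path that fixes the measurements (Theorem 4.1).
- **The worst-case width.** The threshold for spurious valleys is $\Theta_k(N^{1-1/k})$ (Theorem 4.2 and Proposition 4.3).
- **Linearly many parameters on generic inputs.** Product networks with $O_k(N+n)$ parameters have neither spurious valleys nor spurious local minima (Theorem 4.5).
- **A separation from tied weights.** For $z^k$ with $k\ge3$, the worst-case threshold is $\Theta_k(N)$ (Theorem 4.6).

## 2 Related works

**Square-root bounds for matrices.** Landscape results at rank $O(\sqrt N)$ are known for semidefinite programs (Burer and Monteiro, 2005; Boumal et al., 2016), quadratic networks (Du and Lee, 2018), and linearized low-rank adaptation (Jang et al., 2024). The closest work in method is Nguyen-Chi et al. (2026). From it we take the bottleneck rank, the stagewise replacement of blocks, and compression onto subspaces. Lemma A.4 also uses its count of symmetric matrices with a given nullity, a device already present in Boumal et al. All these results concern matrices. For $k=2$, Theorem 4.1 recovers the familiar square-root scale.

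**Beyond order two.** Haeffele and Vidal (2015) treat regularized homogeneous factorizations, including tensors. They obtain descent paths once the width exceeds the dimension of the output. Venturi et al. (2019) and Nguyen (2021) obtain widths $N$ and $N+1$ for neural networks. These arguments need a linear dependence among the hidden features, which explains the linear width. The same reasoning gives width $n^{k-1}$ for tensors with modes of dimension $n$. Our bound has at most this order and does not involve $n$. We know of no earlier dimension-free sublinear bound for $k\ge3$.

**Polynomial networks.** Soltanolkotabi et al. (2019) exclude spurious local minima for quadratic networks of width $2n$. Kileel et al. (2019) and Arjevani et al. (2025) relate polynomial networks to tensor rank. Proposition 4.3 is a version of their observation that a nonconvex function space produces valleys. Arjevani et al. also describe critical parameters by polynomials that are singular at the neurons, which guides the construction in Theorem 4.6.

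Two further ideas come from elsewhere. The codimension bounded in Lemma A.5 is the geometric rank of Kopparty et al. (2020). Perturbing a local minimum without changing the network function is a technique used by Laurent and von Brecht (2018) for linear networks.

## 3 Problem setup

**Multilinear models.** Fix $k\ge2$ and a nonzero linear map $\Phi:\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_k}\to\mathbb R^N$. A parameter of width $r\ge1$ is $\theta=(u_{l,j})_{l\in[r],j\in[k]}$, with $u_{l,j}\in\mathbb R^{n_j}$. Its prediction and loss are

$$
F(\theta)=\sum_{l=1}^r\Phi(u_{l,1}\otimes\cdots\otimes u_{l,k}),\qquad L(\theta)=\ell(F(\theta)),
$$

where $\ell:\mathbb R^N\to\mathbb R$ is convex. The *bottleneck rank* is $D=\operatorname{rank}\Phi\le N$. A *fiber* is a level set of $F$. A term is *idle* if its last factor is zero.

We use one fact repeatedly. If each term moves in at most one of its factors, then $F$ is affine along the resulting segment.

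**Product networks.** Given inputs $x_1,\dots,x_N\in\mathbb R^n$, take $\Phi(T)_i=\langle T,x_i^{\otimes k}\rangle$. Then $F$ lists the outputs of the network

$$
f_\theta(x)=\sum_{l=1}^r\prod_{j=1}^k\langle u_{l,j},x\rangle .
$$

**Definition 3.1 (Spurious valley).** A spurious valley is a connected component of a sublevel set $\{L\le\lambda\}$ on which the infimum of $L$ exceeds its global infimum.

**Definition 3.2 (Descent property).** A model has the descent property if, for every $\theta$ and every $y\in\operatorname{range}\Phi$, there is a continuous path from $\theta$ along which $F$ first stays constant and then traverses the segment from $F(\theta)$ to $y$.

By convexity, the loss on such a path is at most $\max\{L(\theta),\ell(y)\}$. If $y$ minimizes $\ell$ on the range of $\Phi$, the loss is nonincreasing. The descent property therefore excludes spurious valleys for all convex losses at once.

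## 4 Main results

### 4.1 Rank reduction within a fiber

**Theorem 4.1 (Barvinok–Pataki bound for tensors).** Let $c=\lfloor D^{1/k}\rfloor$ and

$$
\rho=\left\lfloor\frac{D}{c+1}\right\rfloor+c^{k-1}<2D^{1-1/k}.
$$

Every parameter, of any width, is joined within its fiber by $k$ line segments to a parameter with at most $\rho$ non-idle terms. In particular, every $y\in\operatorname{range}\Phi$ is the image of a tensor of rank at most $\rho$.

**Proof idea.** Freeze all modes but one. A term whose free factor controls more than $c$ new directions of the output is set aside to compensate for later moves. There can be at most $D/(c+1)$ such terms over all stages. Modulo these directions, every other term acts through a map of rank at most $c$, so a single generic $c$-dimensional subspace serves them all. After $k-1$ stages, the remaining terms have their first $k-1$ factors in a tensor space of dimension at most $c^{k-1}$. Linear dependence then removes the excess. The full proof is in Appendix A.1.

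### 4.2 The landscape for arbitrary measurements

**Theorem 4.2 (No spurious valleys at sublinear width).** Suppose $r\ge2\rho$, which holds whenever $r\ge4D^{1-1/k}$. Then the model has the descent property, with paths made of $k+2$ line segments. Moreover, every sublevel set of $L$ is path-connected.

**Proposition 4.3 (Matching lower bound).** If $r(n_1+\cdots+n_k)<D$, there is a positive definite quadratic $\ell$ for which $\min L=0$ and $L$ has a spurious valley.

Take $n_j=\lfloor N^{1/k}\rfloor$ and let $\Phi$ observe every entry. Valleys then occur at every width $r<\lfloor N^{1/k}\rfloor^{k-1}/k$. Hence the worst-case threshold is $\Theta_k(N^{1-1/k})$.

**Limitation: flat local minima remain.** The constant part of the descent path may be long, and in the worst case this is unavoidable.

**Proposition 4.4 (Spurious local minima at linear width).** For every $k\ge2$ and $r\ge1$, there is a least-squares problem with $N=2r+1$ measurements that has a non-global local minimum at width $r$.

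### 4.3 Product networks on generic inputs

For generic inputs, these local minima disappear and a smaller width suffices.

**Theorem 4.5 (Linearly many parameters suffice).** For each $k\ge2$ there is a constant $C_k$ such that the following holds for all $n,N$ and Lebesgue-almost every $(x_1,\dots,x_N)$. If

$$
r\ge C_k(1+N/n),
$$

then the product network has the descent property. In addition, for every differentiable convex $\ell$, every local minimum of $L$ is global. When $N<n^2/2$, the same conclusions hold as soon as

$$
r>1+\frac{kN}{n-\sqrt{2N}}.
$$

The exceptional set of inputs does not depend on $\ell$, so the labels may be chosen adversarially after the inputs are drawn. If $N\le\binom{n+k-1}{k}$, generic inputs have $D=N$. Proposition 4.3 then shows that $r\ge N/(kn)$ is necessary, so the order $N/n$ is optimal.

**Proof idea.** Small linear moves in the first $k-1$ modes stay in the fiber and sweep out a set of codimension at most $(k-1)N$. Suppose that, after these moves, the last mode still misses an output direction supported on more than $n$ samples. This imposes $\Omega_k(n)$ conditions on each unit, which is too many when $rn\gg N$. The remaining obstruction lies on a linearly independent set of inputs, and one extra unit removes it. See Appendix A.3.

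### 4.4 Tied weights

Now consider the power network $\sum_{l=1}^r a_l\langle w_l,x\rangle^k$. By polarization, a product of $k$ linear forms is a combination of $2^{k-1}$ powers. Theorem 4.1 therefore shows that width $2^kN^{1-1/k}$ already realizes every prediction attainable at any width. The landscape, however, needs many more units.

**Theorem 4.6 (Power activations need linear width).** Let $k\ge3$, $r\ge2k+1$, $n=r+1$ and $N=kr+1$. There is a nonempty open set of datasets $(x_i,y_i)_{i\le N}$ in $\mathbb R^n\times\mathbb R$ on which the square loss of the width-$r$ power network has a spurious valley.

Since width $N$ always suffices (Venturi et al., 2019), the worst-case threshold for power networks is $\Theta_k(N)$. On almost all of the datasets in Theorem 4.6, a product network of width $O_k(1)$ has no spurious valleys and no spurious local minima.

## 5 Conclusion

Rank reduction within a fiber extends from matrices to tensors, with exponent $1-1/k$. This exponent determines the worst-case width at which spurious valleys vanish. On generic inputs, product networks lose their spurious local minima as well, at a parameter count proportional to the sample size. Tying the factors invalidates both guarantees from degree three onward.

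**Limitations.** The results concern unregularized objectives, and the paths may increase the norm of the parameters. We prove no convergence rate for gradient methods, and degenerate saddle points remain. The leading constants are not sharp. Outside the range $N<n^2/2$, our $C_k$ grows rapidly with $k$.

## A Proofs for Main results

We use the following standard facts about dimension (Bochnak et al., 1998; Hartshorne, 1977). The empty set has infinite codimension.

1. Let $A\to B$ be a surjective semialgebraic map, or a surjective polynomial map of complex constructible sets. If all fibers have dimension at least $d$, then $\dim A\ge\dim B+d$. The same holds with both inequalities reversed. Taking closures preserves dimension.
2. The real points of a complex variety have real dimension at most its complex dimension.
3. If an irreducible complex affine variety of codimension $g$ meets a linear subspace, the intersection has codimension at most $g$ in that subspace.

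### A.1 Proofs for Section 4.1

**Lemma A.1 (A common subspace).** Let $M_l:V\to E$, $l\in I$, be finitely many linear maps between finite-dimensional real spaces, and let $c\ge1$ be an integer. There are a set $G\subseteq I$ and a subspace $A\subseteq V$ of dimension at most $c$ such that $U=\sum_{l\in G}\operatorname{im}M_l$ satisfies

$$
\dim U\ge(c+1)|G|,\qquad \operatorname{im}M_l\subseteq U+M_l(A)\quad\text{for all }l\in I.
$$

*Proof.* Choose $G$ maximal under inclusion among the sets satisfying the first inequality. The empty set is one such set. By maximality, each induced map $\bar M_l:V\to E/U$ has rank at most $c$.

For each $l$, the tuples $(v_1,\dots,v_c)$ whose images span $\operatorname{im}\bar M_l$ form a nonempty Zariski-open subset of $V^c$. Choose a tuple in all of these finitely many sets, and let $A$ be its span. ∎

**Proof of Theorem 4.1.** Let $M_{l,j}$ be the linear map sending the $j$-th factor of term $l$ to that term's prediction, with its other factors at their current values.

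We perform stages $j=1,\dots,k-1$. After stage $j$ we will have disjoint sets $G_1,\dots,G_j$ of terms, subspaces $A_1,\dots,A_j$ of dimension at most $c$, and a subspace $U_j\subseteq\operatorname{range}\Phi$, with these properties:

1. A term in $G_i$ moves only in its $i$-th factor from stage $i$ onward. Its map $M_{l,i}$ is therefore fixed.
2. $U_j=\sum_{i\le j}\sum_{l\in G_i}\operatorname{im}M_{l,i}$, and $\dim U_j\ge(c+1)\sum_{i\le j}|G_i|$.
3. Every term $l$ outside $G_1\cup\dots\cup G_j$ has $u_{l,i}\in A_i$ for all $i\le j$.

Start with $U_0=0$. At stage $j$, apply Lemma A.1 to the maps $M_{l,j}$ modulo $U_{j-1}$, for the terms not yet assigned to a set. This gives $G_j$ and $A_j$, and property 2 follows.

For each term still unassigned, the lemma provides $u'_{l,j}\in A_j$ with $M_{l,j}(u'_{l,j}-u_{l,j})\in U_j$. The sum of these changes lies in $U_j$. By property 2, it can be cancelled by changing the $i$-th factors of the terms in $G_i$, for $i\le j$.

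Make all these changes simultaneously along a line segment. Each term moves in at most one factor, so $F$ is affine along the segment. It has the same value at both ends, so it is constant. Properties 1 and 3 hold.

After stage $k-1$, at most $\lfloor D/(c+1)\rfloor$ terms are assigned. For every other term,

$$
z_l=u_{l,1}\otimes\cdots\otimes u_{l,k-1}\in A_1\otimes\cdots\otimes A_{k-1}.
$$

Choose a basis $\{z_b\}_{b\in B}$ of their span from among these vectors, so that $|B|\le c^{k-1}$. For unassigned $l\notin B$, write $z_l=\sum_b\gamma_{lb}z_b$. Along one last segment, move $u_{l,k}$ to zero for these $l$, and move $u_{b,k}$ to $u_{b,k}+\sum_l\gamma_{lb}u_{l,k}$. The tensor is unchanged, and at most $\rho$ terms remain non-idle.

The bound on $\rho$ follows from $c\le D^{1/k}<c+1$. For the last assertion, apply the construction to any decomposition of any preimage of $y$. ∎

### A.2 Proofs for Section 4.2

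**Proof of Theorem 4.2.** Fix a $\rho$-term representation of $y$, which exists by Theorem 4.1. Starting from $\theta$, use $k$ segments in the fiber to make at least $r-\rho\ge\rho$ terms idle.

On segment $k+1$, move the first $k-1$ factors of $\rho$ idle terms to those of the chosen representation. This leaves $F$ unchanged. On segment $k+2$, move their last factors to those of the representation, and move all other last factors to zero. Now $F$ moves linearly to $y$.

For connectivity, let $\theta,\theta'\in\{L\le\lambda\}$ and take $y=F(\theta)$. The paths just constructed stay in this sublevel set. Each ends at a parameter in which $\rho$ positions hold the same representation of $y$ and all other terms are idle.

A term can be transferred to an idle position within the fiber. First copy its first $k-1$ factors, and then shift its last factor linearly from the old position to the new one. Since $r>\rho$, such transfers realize every placement of the representation. The first $k-1$ factors of idle terms can be moved freely. The two endpoints are therefore joined within the fiber. ∎

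**Proof of Proposition 4.3.** Let $\mathcal M$ be the closure of the image of $F$. It has dimension less than $D$, is invariant under scalar multiplication, and spans $\operatorname{range}\Phi$. If it contained the midpoint of every two image points, then by continuity it would be closed under addition. It would then equal $\operatorname{range}\Phi$, a contradiction.

So there are $y_0=F(\theta_0)$ and $y_1=F(\theta_1)$ whose midpoint has distance $\delta>0$ from $\mathcal M$. Write each $y\in\mathbb R^N$ as $y_1+t(y_0-y_1)+v$ with $v\perp y_0-y_1$, and set

$$
\ell(y)=t^2+\|v\|^2/\delta^2.
$$

Then $L(\theta_1)=0$ and $L(\theta_0)=1$. No point of $\mathcal M$ has both $t=1/2$ and $\ell\le1$. Hence $t>1/2$ and $L>1/4$ throughout the component of $\theta_0$ in $\{L\le1\}$. ∎

**Proof of Proposition 4.4.** Take $n_1=n_2=r+1$ and $n_j=1$ for $j>2$. The tensor is then a matrix of rank at most $r$, which we write as

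$$
\begin{pmatrix}Y&p\\ q^\top&x\end{pmatrix},\qquad Y\in\mathbb R^{r\times r}.
$$

Let $L=\|p\|^2+\|q\|^2+(x-1)^2$. This uses $2r+1$ entries and has minimum zero.

Consider a parameter with $Y=4I$, $p=q=0$ and $x=0$, so that $L=1$. Nearby, $\|Y^{-1}\|\le1/2$, and the rank constraint forces $x=q^\top Y^{-1}p$. Thus $L\ge1+\|p\|^2+\|q\|^2-\|p\|\|q\|\ge1$. ∎

### A.3 Proofs for Section 4.3

For $c\in\mathbb R^N$, define

$$
Z_c=\Big\{(u_1,\dots,u_{k-1})\in(\mathbb R^n)^{k-1}:\ \sum_i c_i\prod_{j<k}\langle u_j,x_i\rangle\,x_i=0\Big\}.
$$

**Definition A.2 (Regular inputs).** The inputs are $g$-regular if every subset of at most $n$ of them is linearly independent, and $\operatorname{codim}Z_c\ge g$ whenever $|\operatorname{supp}c|>n$.

We first show that regularity implies the conclusions of Theorem 4.5. We then verify it for generic inputs.

**Lemma A.3 (Regular inputs give a benign landscape).** If the inputs are $g$-regular and $(r-1)g>kN$, then the descent property holds and every local minimum of $L$ is global.

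*Proof.* Fix $\theta$, and set term $r$ aside. Let $\mathcal Y$ be the space of the first $k-1$ factors of terms $1,\dots,r-1$. For $\omega\in\mathcal Y$, let $T_\omega$ be the linear map from the last factors of these terms to their total prediction. A vector $c$ annihilates $\operatorname{im}T_\omega$ exactly when $\omega\in Z_c^{\,r-1}$.

*Step 1: a large set of nearby points in the fiber.* Fix $\delta>0$. For $j=1,\dots,k-1$ in turn, change the $j$-th factors of terms $1,\dots,r-1$ by a vector of norm less than $\delta$ in the kernel of the current linear map from these factors to the prediction. These moves stay in the fiber.

Let $\mathcal R\subseteq\mathcal Y$ be the semialgebraic set of possible outcomes. Each stage changes a new block of coordinates, subject to at most $N$ linear equations given the earlier choices. Applying fact 1 at each stage gives

$$
\dim\mathcal R\ge\dim\mathcal Y-(k-1)N.
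$$

*Step 2: the remaining obstruction has small support.* By regularity, the union of the sets $Z_c^{\,r-1}$ over all $c$ with $|\operatorname{supp}c|>n$ has dimension at most

$$
N+\dim\mathcal Y-(r-1)g<\dim\mathcal Y-(k-1)N.
$$

Move to some $\omega\in\mathcal R$ outside this union. Every vector annihilating $\operatorname{im}T_\omega$ now has support of size at most $n$.

Let $S$ be the union of these supports. A generic annihilating vector has support exactly $S$. Hence $|S|\le n$, and the inputs indexed by $S$ are independent. Applying this independence to that vector gives $\prod_{j<k}\langle u_{l,j},x_i\rangle=0$ for all $i\in S$ and $l<r$. Since all annihilating vectors are supported on $S$, we conclude that

$$
\operatorname{im}T_\omega=E_S:=\{y\in\mathbb R^N:y_i=0\text{ for all }i\in S\}.
$$

*Step 3: moving the last term.* Put $z_{i,j}=\langle u_{r,j},x_i\rangle$ for $i\in S$. By independence, these numbers can be moved separately along arbitrary continuous paths. Suppose the motion preserves each product $\prod_jz_{i,j}$. Then the change in the prediction lies in $E_S$, and a linear right inverse of $T_\omega$ cancels it continuously. Every such motion therefore extends to a path in the fiber.

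*Step 4: local minima.* For each $i\in S$ with at least two vanishing $z_{i,j}$, make all but one of the vanishing entries slightly nonzero. The product remains zero. Each product now has a nonzero gradient in $z_i$. Together with $\operatorname{im}T_\omega=E_S$, this makes the derivative of $F$ surjective.

Thus the fiber contains points $\theta'$ arbitrarily close to $\theta$ at which $F$ is a submersion. If $\theta$ is a local minimum, so is every sufficiently close such $\theta'$. Since $F$ is open near $\theta'$, the point $F(\theta)$ is a local minimum of $\ell$. By convexity, it is global.

*Step 5: descent paths.* For each $i\in S$ whose product is zero, move $z_i$ linearly to $0$ and then to $(1,\dots,1,0)$. The product stays zero throughout. Now $\prod_{j<k}z_{i,j}\ne0$ for every $i\in S$. The linear map from the last factors of all $r$ terms to $\mathbb R^N$ is therefore onto. One segment in those factors moves $F$ linearly to any $y$. ∎

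**Lemma A.4 (Regularity in the quadratic range).** If $N<n^2/2$, almost all inputs are $(n-\sqrt{2N})$-regular.

*Proof.* Almost surely, every subset of at most $n$ inputs is independent. Write $Q_b=\sum_i b_ix_ix_i^\top$. If $|\operatorname{supp}b|\le n$, then $\operatorname{rank}Q_b=|\operatorname{supp}b|$.

Now fix a support $S$ with $|S|>n$. Let $X_S$ be the matrix with rows $x_i^\top$, $i\in S$. The map

$$
(X,b_S)\mapsto Q_b=X_S^\top\operatorname{diag}(b_S)X_S
$$

is a submersion into the symmetric matrices wherever $X_S$ has rank $n$ and $b_S$ has no zero entry. Indeed, its derivative in a direction $Y$ of $X_S$ is $W+W^\top$, where $W=Y^\top\operatorname{diag}(b_S)X_S$ ranges over all $n\times n$ matrices.

Symmetric matrices of nullity $t$ form a submanifold of codimension $t(t+1)/2$. Its preimage therefore has dimension at most $Nn+|S|-t(t+1)/2$. If $t\ge\sqrt{2N}$, the projection of this preimage to the input space has measure zero. So, almost surely, $\operatorname{rank}Q_b\ge n-\sqrt{2N}$ for all $b$ with $|\operatorname{supp}b|>n$.

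Let $|\operatorname{supp}c|=s>n$. Stratify $(u_1,\dots,u_{k-2})$ according to which inner products $\langle u_j,x_i\rangle$ vanish. Put $b_i=c_i\prod_{j\le k-2}\langle u_j,x_i\rangle$, with $b=c$ when $k=2$. A stratum on which $b$ loses $z$ of the $s$ nonzero entries has codimension at least $\min\{z,n\}$.

Membership in $Z_c$ further requires $Q_bu_{k-1}=0$. This gives $s-z$ independent conditions if $s-z\le n$, and at least $n-\sqrt{2N}$ otherwise. In both cases the total codimension is at least $n-\sqrt{2N}$. ∎

For larger $N$, we first let each mode have its own inputs. Given $x_i^j\in\mathbb C^h$, for $i\in[N]$ and $j\in[k]$, and given $c\in\mathbb C^N$, define

$$
H_i(u)=\prod_{j<k}u_j^\top x_i^j,\qquad
Z_c^{(k)}=\Big\{u\in(\mathbb C^h)^{k-1}:\sum_ic_iH_i(u)\,x_i^k=0\Big\}.
$$

**Lemma A.5 (Geometric rank of generic measurements).** Let $k\ge1$, $\gamma_k=100^{1-k}$ and $N\le\gamma_kh^k$. For Zariski-generic $(x_i^j)$ and every $c\ne0$,

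$$
\operatorname{codim}Z_c^{(k)}\ge\gamma_k\min\{|\operatorname{supp}c|,h\}.
$$

*Proof.* We use induction on $k$. For $k=1$, the inputs are independent and $Z_c^{(1)}$ is empty.

Let $k\ge2$. Fix a support $S$ of size $s$; there are finitely many. If $s\le h$, independence in the last mode forces $H_i(u)=0$ for every $i\in S$. By independence in the other modes, this defines a finite union of subspaces of codimension $s$.

Suppose now that $s>h$. Then $h<\gamma_kh^k$, so $h>100$. Put

$$
g=\gamma_kh,\qquad s'=\min\{s,\lfloor\gamma_{k-1}h^{k-1}\rfloor\}.
$$

Then $s'\ge h\ge100g$. Choose $S'\subseteq S$ of size $s'$. Fix the inputs of the first $k-1$ modes so that the induction hypothesis holds on $S'$.

*Claim.* If $Z\subseteq(\mathbb C^h)^{k-1}$ is an irreducible variety of codimension at most $g$, then the vectors $(H_i(u))_{i\in S'}$, $u\in Z$, span a space of dimension at least $s'/2$.

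Suppose not. Their annihilator $\mathcal C\subseteq\mathbb C^{S'}$ then has dimension greater than $s'/2$. Project $Z$ to the first $k-2$ factors. There is a constructible subset $Z'$ of the image, of codimension at most $g$, over which every fiber has codimension at most $g$ in $\mathbb C^h$.

For $u'\in Z'$, consider the linear map

$$
\mathcal C\ni b\longmapsto\sum_{i\in S'}b_i\prod_{j\le k-2}(u_j'^\top x_i^j)\,x_i^{k-1}.
$$

Its image annihilates the fiber over $u'$, so its rank is at most $g$.

Set $t=\lfloor s'/(4g)\rfloor\ge s'/(8g)$. For any $t$ points of $Z'$, the corresponding maps have a common kernel of dimension greater than $s'/4$. This kernel contains a vector $b$ with $|\operatorname{supp}b|>s'/4\ge h/4$. Therefore

$$
(Z')^t\subseteq\bigcup_{|\operatorname{supp}b|>h/4}\big(Z_b^{(k-1)}\big)^t.
$$

For $k=2$, the right side is empty, a contradiction. For $k>2$, each $Z_b^{(k-1)}$ in the union has codimension at least $\gamma_{k-1}h/4=25g$. Since $b$ has $s'$ coordinates, comparing dimensions gives $tg\ge25tg-s'$. This contradicts $tg\ge s'/8$ and proves the claim.

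Now let $m=\lceil s'/2\rceil$, and let $X^k=(x_i^k)_i$ vary. Consider the set $\mathcal I$ of tuples $(X^k,c,u^1,\dots,u^m)$ such that:

- $c$ has support $S$;
- the vectors $(H_i(u^a))_{i\in S}$, $a\in[m]$, are independent;
- every $u^a$ lies in $Z_c^{(k)}$.

For fixed $c$ and $u^1,\dots,u^m$, the last condition imposes $mh$ independent linear equations on $X^k$. Thus

$$
\dim\mathcal I\le Nh+s+m(k-1)h-mh.
$$

Call $X^k$ *bad* if some $Z_c^{(k)}$ with support $S$ has an irreducible component $Z$ of codimension less than $g$. By the claim, a nonempty open subset of $Z^m$ satisfies the independence condition. So the fiber of $\mathcal I$ over a bad $X^k$ has dimension at least $m((k-1)h-g)$. The bad set therefore has dimension at most $Nh+s-m(h-g)$.

Finally, $m(h-g)\ge0.49\,s'h>s$. If $s'=s$, this holds because $h>100$. Otherwise it follows from $s'\ge\gamma_{k-1}h^{k-1}/2$ and $s\le\gamma_{k-1}h^k/100$.

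The exceptional set of all inputs is constructible. We have shown that its fiber over a generic choice of the first $k-1$ modes is not dense. It therefore lies in a proper algebraic subset. ∎

The last lemma covers very large samples and needs no genericity.

**Lemma A.6 (Local minima at width $n^{k-1}$).** If $r>(k-1)n^{k-1}$ and $\ell$ is differentiable, every local minimum of $L$ for the product network is global.

*Proof.* Let $\theta$ be a local minimum and put $P=\Phi^*\nabla\ell(F(\theta))$. If $P=0$, convexity gives global optimality. Otherwise, choose $v_1,\dots,v_k$ with $P(v_1,\dots,v_k)\ne0$.

For $j=1,\dots,k-1$ in turn, replace $u_{l,j}$ by $u_{l,j}+t_{l,j}v_j$. Choose the $t_{l,j}$ small and subject to $\sum_lt_{l,j}\bigotimes_{i\ne j}u_{l,i}=0$ at the current factors. This preserves the tensor and imposes at most $n^{k-1}$ linear equations at each stage. The attainable arrays $t$ thus form a set of codimension at most $(k-1)n^{k-1}$ in $\mathbb R^{r(k-1)}$.

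All the resulting points are local minima with the same $P$. Stationarity in the last factors gives

$$
P(u_{l,1}+t_{l,1}v_1,\dots,u_{l,k-1}+t_{l,k-1}v_{k-1},v_k)=0\qquad(l\in[r]).
$$

These are $r$ polynomial equations in disjoint sets of variables. Each is nonzero, since its top coefficient is $P(v_1,\dots,v_k)$. Their solution set has codimension at least $r$, a contradiction. ∎

**Proof of Theorem 4.5.** The assertion for $N<n^2/2$ follows from Lemmas A.3 and A.4. For the general assertion, let $h=\lfloor n/k\rfloor$.

Suppose first that $N\le\gamma_kh^k$. Choose $k$ disjoint blocks of $h$ coordinates, and let $x_i^j$ be the $j$-th block of $x_i$. Almost all real inputs satisfy the conclusion of Lemma A.5 and the independence condition of Definition A.2.

Let $|\operatorname{supp}c|>n$, and let $\widetilde Z_c$ be the set of complex solutions of the equations defining $Z_c$. It is a cone, so each of its irreducible components contains zero. Intersect it with the subspace in which each $u_j$ is supported on block $j$. The intersection is contained in $Z_c^{(k)}$. Facts 2 and 3 give

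$$
\operatorname{codim}Z_c\ge\operatorname{codim}\widetilde Z_c\ge\operatorname{codim}Z_c^{(k)}\ge\gamma_kh.
$$

The inputs are therefore $\gamma_kh$-regular. Since $h\ge n/(2k)$, Lemma A.3 applies whenever $r\ge2+2k^2N/(\gamma_kn)$.

Suppose instead that $N>\gamma_kh^k$. Then $n^{k-1}=O_k(N/n)$, including when $n<k$. Since $D\le n^k$, Theorem 4.2 gives the descent property at width $4n^{k-1}$. Lemma A.6 excludes spurious local minima at every width above $(k-1)n^{k-1}$. A sufficiently large $C_k$ covers both cases. ∎

### A.4 Proofs for Section 4.4

**Proof of Theorem 4.6.** Write $w_l=(s_l,v_l)\in\mathbb R\times\mathbb R^r$. Take the inputs $(1,0)$ and $(1,\tau e_j)$, for $\tau\in[k]$ and $j\in[r]$. Let $F\in\mathbb R^N$ be the prediction of the power network. By the binomial theorem and the invertibility of Vandermonde matrices, $F$ is an invertible linear function of the moments

$$
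\mu_0=\sum_la_ls_l^k,\qquad \mu_{j,i}=\sum_la_ls_l^{k-i}v_{l,j}^i\quad(j\in[r],\ i\in[k]).
$$

*Step 1: every label vector is attainable.* For each $\tau\in[k]$, use one neuron $(1,\tau\mathbf 1)$ with output weight $-M$, and one neuron $(1,\tau\mathbf 1+\zeta_\tau)$ with output weight $M$. Together these contribute zero to $\mu_0$, and

$$
\mu_{j,i}=M\sum_{\tau=1}^k\big((\tau+\zeta_{\tau,j})^i-\tau^i\big).
$$

The matrix $(i\tau^{i-1})_{i,\tau}$ is invertible. By the inverse function theorem, applied separately for each $j$, any prescribed $\mu_{j,i}$ are attained once $M$ is large. One more neuron, $(1,0)$, sets $\mu_0$. Thus $2k+1\le r$ neurons interpolate any labels.

*Step 2: a strict local minimum.* Where all $s_l>0$, the network depends only on the reduced coordinates $\alpha_l=a_ls_l^k$ and $z_l=v_l/s_l$. Write

$$
\alpha_l=1+\varepsilon_l,\qquad z_l=(1+\delta_l)e_l+\eta_l,\qquad\eta_l\perp e_l,
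$$

and let $\xi=(\varepsilon,\delta,\eta)$. Let $y^0$ be the prediction at $\xi=0$. Define $b\in\mathbb R^N\setminus\{0\}$ by

$$
\langle b,F\rangle=\sum_j(3\mu_{j,2}-2\mu_{j,3})-\mu_0 .
$$

Since $3(1+\delta)^2-2(1+\delta)^3-1=-3\delta^2-2\delta^3$, expansion gives

$$
\langle b,F\rangle=3\|\eta\|^2-3\|\delta\|^2+O(\|\xi\|^3).
$$

In particular, $\langle b,y^0\rangle=0$. We also have

$$
\mu_{l,2}-1=\varepsilon_l+2\delta_l+O(\|\xi\|^2),\qquad
\mu_{l,3}-1=\varepsilon_l+3\delta_l+O(\|\xi\|^2).
$$

Hence, for some $\kappa>0$,

$$
\|F-y^0\|^2\ge\kappa(\|\varepsilon\|^2+\|\delta\|^2)-O(\|\xi\|^3).
$$

Choose the labels $y^0-\beta b$, with $0<\beta<\kappa/6$. The square loss is

$$
L=\beta^2\|b\|^2+\|F-y^0\|^2+2\beta\langle b,F\rangle .
$$

For some $\kappa'>0$, it satisfies $L\ge\beta^2\|b\|^2+\kappa'\|\xi\|^2$ on a small closed ball $B$ around $\xi=0$. Shrink $B$ so that all $\alpha_l\ge1/2$ on it.

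*Step 3: the valley.* The preimage of $B$ in $\{s_l>0\text{ for all }l\}$ is closed in parameter space. Indeed, $a_ls_l^k\ge1/2$ prevents $s_l\to0$ along a convergent sequence of parameters. The preimage of the interior of $B$ is open.

The loss on $\partial B$ strictly exceeds its value at the center. So the sublevel component through a parameter with $\xi=0$, at that parameter's own loss level, stays in the preimage of $B$. The loss on this component is positive and bounded away from zero, whereas Step 1 gives a parameter with zero loss. The component is a spurious valley.

A small change in the inputs and labels changes the loss uniformly little on the compact set $B$, and little at the interpolating parameter. Both strict inequalities persist. The valley therefore exists on an open set of datasets. ∎
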